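# High-Precision Wasserstein Propagation in the Plane: NP, PSPACE and EXPTIME from Zero, One and Two Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein propagation extends probability distributions from the labeled vertices of a graph to the others by minimizing a sum of squared Wasserstein distances. This convex problem is solvable in polynomial time on the line and, in any fixed dimension, on a star. We determine the complexity of approximating its value when the unknown distributions have free support and the accuracy ε is written in binary. In every dimension from two on, the problem is NP-complete if the unlabeled vertices span no cycle, PSPACE-complete with one cycle, and EXPTIME-complete with two or more. Hardness holds for unweighted graphs of maximum degree three whose labels are uniform on at most two points. It follows, without any complexity assumption, that no deterministic algorithm runs in time polynomial in the input length and log(1/ε). If the dimension is part of the input, two cycles give PSPACE-completeness already for polynomially bounded integer data and inverse-polynomial accuracy.

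## 1. Introduction

Solomon et al. (2014) introduced Wasserstein propagation for semi-supervised learning with distributions as labels. One of their requirements was that it should cost about as much as propagating numbers. On the real line they achieved this by solving linear systems for the quantiles. On other domains they used a linear program over a fixed set of bins, and they asked whether this program could be made smaller. The method has since been extended to hypergraphs (Gao et al., 2019) and studied on continuous domains (Lavenant, 2019).

The best understood case is a star, where propagation is the barycenter problem of Agueh & Carlier (2011). Discrete measures have a barycenter with few atoms (Anderes et al., 2016). Altschuler & Boix-Adserà (2021) compute one in polynomial time in every fixed dimension, replacing the poly(1/ε) cost of a grid by poly(log(1/ε)). The known lower bounds are NP-hardness results, for barycenters in unbounded dimension (Altschuler & Boix-Adserà, 2022) and for planar barycenters with a prescribed number of atoms (Borgwardt & Patterson, 2021). It is therefore natural to hope for fast, accurate propagation in the plane, at least on graphs close to trees.

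We show that no such algorithm exists, and we find the exact complexity. It depends on the number of independent cycles among the unlabeled vertices.

| Setting (ε in binary) | Complexity of the optimal value |
|---|---|
| line, any graph | P (Solomon et al., 2014) |
| plane, star | P (Altschuler & Boix-Adserà, 2021) |
| plane, no cycle | **NP-complete** |
| plane, one cycle | **PSPACE-complete** |
| plane, two or more cycles | **EXPTIME-complete** |

The last row gives an unconditional lower bound. Free support and high precision are both needed in the planar results, since a grid gives inverse-polynomial relative accuracy in polynomial time.

The main new ingredient is geometric. A planar tree of polynomial size with two-point labels can confine a vertex to an exponentially large set while charging an adjustable quadratic price. This allows trees to evaluate circuits. One cycle then feeds the output of a circuit back into its input, and a second cycle supplies fair random challenges.

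Our use of these challenges is borrowed from algebraic interactive proofs (Lund et al., 1992; Shamir, 1992; Shen, 1992), in particular from their application to long computations (Feige & Kilian, 1997; Goldwasser et al., 2015). Related results show that flow constraints with extra equalities (Itai, 1978) and local marginal constraints (Průša & Werner, 2015) can express arbitrary explicitly given linear programs.

**Overview** We first explain what a cycle contributes (§2). We then state the classification and prove its lower bounds (§3), and treat low precision in high dimension (§4). Finally we give the matching algorithms (§5) and derive unconditional bounds on running time and support size (§6).

## 2. Preliminaries and Motivation

### 2.1. Propagation on Graphs

An *instance* consists of a finite graph $G=(V,E)$, a set $V_0\subseteq V$, and a label $\rho_v$ for each $v\in V_0$. Each label is a finitely supported probability distribution on $\mathbb R^d$ with rational atoms and masses. The energy of Solomon et al. (2014) is

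$$\mathcal E_D[\rho]=\sum_{(v,w)\in E}\mathcal W_2^2(\rho_v,\rho_w).$$

We write $\mathcal E^*$ for its infimum over all distributions of finite second moment at the unlabeled vertices. The *cycle rank* of the instance is the least number of edges whose removal makes the subgraph induced on $V\setminus V_0$ a forest.

We abbreviate the label $\frac12(\delta_a+\delta_{-a})$ by $\pm a$, allowing $a=0$. The total variation distance between the laws of $A$ and $B$ is $\mathrm{TV}(A,B)$.

### 2.2. The Role of Cycles

A *placement* assigns a point $x_v$ to each vertex and has energy $\sum_{(v,w)\in E}|x_v-x_w|^2$. By the gluing lemma (Villani, 2003), two joint laws that share one variable and agree on its law extend to a common joint law. On a tree, optimal transport plans for the edges thus glue into one random placement, whose expected energy is $\mathcal E_D[\rho]$.

Gluing fails around a cycle; Lavenant (2019) studies the continuous form of this failure. If we cut a cycle at a vertex, the two copies of that vertex must have the same *law*, but they need not take the same *value*. This distinguishes propagation from graph-structured multimarginal transport (Fan et al., 2022), which requires a single joint law. Our reductions use each cycle to impose one equality of laws.

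## 3. The Complexity of Propagation

We consider the following promise problem.

> PROPAGATION VALUE, $\mathrm{WP}_c$
>
> Given an instance of cycle rank at most $c$ and rationals $\tau$ and $\varepsilon>0$, all in binary, distinguish $\mathcal E^*\le\tau$ from $\mathcal E^*\ge\tau+\varepsilon$.

Computing $\mathcal E^*$ within $\varepsilon/3$ solves this problem. Hardness refers to polynomial-time many-one reductions. Membership in a class means that some language in that class separates the two cases.

**Theorem 1.** *Let the dimension $d\ge2$ be fixed or part of the input. Then $\mathrm{WP}_0$ is NP-complete, $\mathrm{WP}_1$ is PSPACE-complete, and $\mathrm{WP}_c$ is EXPTIME-complete for $2\le c\le\infty$. Hardness holds in the plane for graphs of maximum degree three in which every labeled vertex is a leaf with a label $\pm a$.*

The lower bounds follow from Propositions 1 and 4, and the upper bounds are Proposition 5. For the lower bounds it suffices to take $d=2$, because projecting onto a plane that contains the labels does not increase the energy.

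### 3.1. Circuits with Balance Conditions

Let $c\in\{0,1,2\}$. A *$c$-circuit* $R$ is a Boolean circuit whose input consists of blocks $A_1,B_1,\dots,A_c,B_c$ of equal length, and possibly further bits. The *defect* of a random input is

$$\mathbb P(R\text{ rejects})+\sum_{j=1}^c\mathrm{TV}(A_j,B_j).$$

Let $\operatorname{def}(R)$ be the minimum defect over all random inputs.

**Proposition 1.** *Fix a language in NP, PSPACE or EXPTIME, and let $c=0,1,2$ respectively. From a word one can compute in polynomial time a $c$-circuit $R$ and a rational $\eta\in(0,1]$ such that $\operatorname{def}(R)=0$ if the word is in the language, and $\operatorname{def}(R)\ge\eta$ otherwise. For a language in PSPACE one can alternatively take $c=2$ with $1/\eta$ polynomially bounded.*

*Proof.* For $c=0$ this is circuit satisfiability, with $\eta=1$.

For $c\ge1$ we begin with a simplification. Given a random input of defect $\delta_0<1$, replace its rejected values by one fixed accepted value. The new input is always accepted and satisfies $\mathrm{TV}(A_j,B_j)\le\delta:=2\delta_0$. It suffices to bound $\delta$ from below for such inputs when the word is not in the language.

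*One pair of blocks.* Let $C_0,\dots,C_N$ be the run of a deterministic polynomial-space machine. Here $N$ is an exponential bound on its running time, and halting configurations repeat. The circuit accepts the following pairs $(A_1,B_1)$:

- $((t,C),(t+1,C'))$, where $0\le t<N$ and $C'$ is the successor of $C$;
- $((N,C),(0,C_0))$, where $C$ is accepting.

If the run accepts, a uniformly random step of the resulting loop has defect zero.

Suppose that it rejects. The probabilities of consecutive clock values in $A_1$ differ by at most $\delta$, so the value $N$ has probability at least $1/(N+1)-N\delta$. Induction on $t$ gives

$$\mathbb P\big(A_1=(t,C_t)\big)\ge\frac1{N+1}-(N+t+1)\delta .$$

The left side vanishes for $t=N$. We may therefore take $\eta=1/(4(N+1)^2)$.

*Ladders of polynomials.* For $c=2$ we work over a finite field $\mathbb F$ of characteristic two, chosen below. Call $f_0,\dots,f_N\in\mathbb F[z_1,\dots,z_m]$ a *ladder* if $f_0$ can be evaluated in polynomial time and

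$$f_t(z)=\Phi_{t,z}\big(f_{t-1}(z^1),\dots,f_{t-1}(z^q)\big)\qquad(1\le t\le N),$$

where the points $z^i$ and the function $\Phi_{t,z}$ are computable in polynomial time from $(t,z)$. We require polynomial bounds, independent of $\mathbb F$, on $m$, $q$ and the total degrees. We will construct a ladder and $a^*\in\mathbb F$ such that the word is in the language exactly when $f_N(0)=a^*$.

View an exponential-time machine as a nearest-neighbor cellular automaton on $\mathbb Z/2^m\mathbb Z$. Arrange that, after $2^m$ steps, cell $0$ holds the symbol $a^*$ exactly when the machine accepts. Identify the $h$ symbols with field elements, and interpolate the local rule by a polynomial $P$ of degree less than $h$ in each of its three variables.

Index the cells by $\{0,1\}^m$, least significant bit first, and let $f_0$ be the multilinear extension of the initial tape. It is easy to evaluate because only polynomially many cells are not blank. For multilinear $f$, the multilinear extension of the right neighbor is

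$$f^+(z)=\sum_{j=1}^m z_1\cdots z_{j-1}(1-z_j)\,f(0,\dots,0,1,z_{j+1},\dots,z_m)+z_1\cdots z_m\,f(0).$$

Exchanging the roles of $0$ and $1$ gives the left neighbor $f^-$. To simulate one step, replace $f$ by $P(f^-,f,f^+)$ and then apply the $m$ linearizations

$$f\mapsto(1-z_j)f|_{z_j=0}+z_jf|_{z_j=1}$$

in turn. The result is the multilinear extension of the next tape. We obtain a ladder with $N=(m+1)2^m$, $q=2m+3$ and degrees at most $3hm$.

For a language in PSPACE, reduce to a quantified 3-CNF formula and let $f_0$ be the usual arithmetization of its matrix. Eliminate the quantifiers from the inside, replacing $f$ by $f|_{z_j=0}f|_{z_j=1}$ for a universal quantifier and by $1-(1-f|_{z_j=0})(1-f|_{z_j=1})$ for an existential one. Perform the $m$ linearizations before each elimination. This ladder, due to Shen (1992), has $q=2$, $a^*=1$ and $N=m(m+1)$.

*Two pairs of blocks.* Let $\Delta$ be $q$ times the degree bound. Choose $\mathbb F$ with

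$$2\Delta(N+1)^2\le|\mathbb F|<4\Delta(N+1)^2;$$

such a field can be constructed in deterministic polynomial time (Shoup, 1990). Fix distinct $\alpha_1,\dots,\alpha_q\in\mathbb F$. Let $\zeta_{t,z}:\mathbb F\to\mathbb F^m$ be the curve of degree less than $q$ with $\zeta_{t,z}(\alpha_i)=z^i$.

A *claim* of level $t$ is a triple $\chi=(t,z,a)$, and it is *true* if $f_t(z)=a$. We define its answers and its successors as follows.

- If $t\ge1$, an *answer* is a univariate polynomial $g$ of degree at most $\Delta$ with $\Phi_{t,z}(g(\alpha_1),\dots,g(\alpha_q))=a$. For $r\in\mathbb F$, put $\operatorname{next}(\chi,g,r)=(t-1,\zeta_{t,z}(r),g(r))$.
- If $t=0$, a true claim has the single answer $g=0$ and a false claim has none. Put $\operatorname{next}(\chi,g,r)=(N,0,a^*)$.

Let $r\mapsto r^+$ be the cyclic permutation of $\mathbb F$ that increments the binary encoding. After padding the blocks to equal length, the circuit accepts exactly when

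$$A_1=(\chi,g,r),\quad B_1=(\chi,g,r^+),\quad A_2=\chi,\quad B_2=\operatorname{next}(\chi,g,r),$$

with $g$ an answer to $\chi$.

Suppose $f_N(0)=a^*$. Start at $(N,0,a^*)$, answer with $g=f_{t-1}\circ\zeta_{t,z}$ at positive levels, and choose independent uniform values of $r$. After $N+1$ steps we return to the initial claim. A uniformly random step of this process has defect zero.

Suppose instead that $f_N(0)\ne a^*$. Let $\phi_t$ be the probability that $A_2$ is a false claim of level $t$. As with the clock above, level $0$ has probability at least $1/(N+1)-N\delta$. Hence

$$\phi_N\ge\frac1{N+1}-(N+1)\delta .$$

Incrementing $r$ moves the law of $A_1$ by at most $\delta$. Averaging over all increments shows that this law is within $|\mathbb F|\delta$ of the one in which $r$ is uniform and independent of $(\chi,g)$. An answer to a false claim differs from $f_{t-1}\circ\zeta_{t,z}$, so the two polynomials agree at no more than $\Delta$ points. Therefore

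$$\phi_{t-1}\ge\phi_t-\Delta/|\mathbb F|-(|\mathbb F|+1)\delta .$$

Since $\phi_0=0$, summing gives $\delta\ge1/\big(2(N+1)^2(|\mathbb F|+2)\big)$. Take $\eta$ to be half this number. It is inverse-polynomial for Shen's ladder. □

### 3.2. From Circuits to Linear Equations

We next replace $R$ by a bounded number of equations between large integers, using the digit packing familiar from knapsack reductions (Karp, 1972).

Assume that $R$ consists of NAND gates. Introduce a reference sign $s_*\in\{\pm1\}$ and one sign for each wire. A wire is true if its sign equals $s_*$. For a gate with inputs $x,y$ and output $z$, introduce a slack sign $s'$ and the equation

$$s_x+s_y+2s_z-s'-s_*=0 .$$

This can be solved for $s'$ exactly when the gate is evaluated correctly. Add an equation setting the output sign equal to $s_*$. Also give each block $A_j,B_j$ its own reference sign, with an equation setting it equal to $s_*$. Each block will be decoded using its own reference sign.

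We obtain homogeneous equations $E_k(s)=0$ in signs $s_1,\dots,s_n$, with $|E_k(s)|\le6$. Write $\sum_k7^kE_k(s)=\sum_iw_is_i$. By considering the first nonzero term modulo $7$, we see that all the equations hold exactly when $\sum_iw_is_i=0$.

Order the signs in consecutive intervals $I_1,\dots,I_{2c+1}$. The first $2c$ intervals have a common length $\ell$ and hold $A_1,B_1,\dots,A_c,B_c$, each preceded by its reference sign. The last interval holds all remaining signs. If $c=0$, set $\ell=1$.

Call a sequence of positive integers *lacunary* if each is at least $10^{12}$ times its predecessor. Its *range* is the set of its signed sums, and each element of the range determines its signs. Put

$$K=2\cdot10^{12},\qquad M=1+\sum_i|w_i|,\qquad u_i=MK^i .$$

Both $(u_i)$ and $(u_i+w_i)$ are lacunary. Reducing modulo $M$ gives

$$\sum_is_iu_i=\sum_is_i'(u_i+w_i)\iff s=s'\ \text{ and }\ \sum_iw_is_i=0. \tag{1}$$

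Let the variable $Y_j$ take values in the range of $(u_i)_{i\in I_j}$, and $S_j$ in the range of $(u_i)_{i\in I_1\cup\dots\cup I_j}$. Here $S_1$ and $Y_1$ are the same variable. Let $S'$ take values in the range of $(u_i+w_i)_{i\le n}$. The constraints are

$$S_{j-1}+Y_j=S_j\quad(2\le j\le2c+1),\qquad S_{2c+1}=S',$$

together with the $c$ *feedback constraints* $Y_{2j}=K^\ell Y_{2j-1}$. Finally, in each sum constraint, replace the two summands by fresh copies, each tied to its original by an equality constraint.

This system has at most $18$ variables, each occurring in at most two constraints. Without feedback, the incidence graph of variables and constraints is a tree. Each feedback constraint raises its cycle rank by one.

A *local solution* consists of a law for each variable and, for each constraint, a joint law of its variables with these marginals. Its *error* is the sum of the probabilities that the constraints are violated.

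**Proposition 2.** *If $\operatorname{def}(R)=0$, there is a local solution of error zero in which every variable has a symmetric law. Conversely, a local solution of error $\delta$ yields a random input of defect at most $\delta$. If $c\ge1$, its block $A_1$ is a function of $Y_1$.*

*Proof.* Extend a random input of defect zero to signs solving the equations with $s_*=1$. Multiply all signs by one independent fair sign. The corresponding signed sums are symmetric and satisfy every constraint other than feedback. The sign strings on $I_{2j-1}$ and $I_{2j}$ have the same law, so the law of $(Y_{2j-1},K^\ell Y_{2j-1})$ serves for the $j$th feedback constraint.

Conversely, glue the laws of all constraints other than feedback along their tree. Read the signs from $Y_1,\dots,Y_{2c+1}$ and decode them. By (1), $R$ accepts whenever these constraints all hold. The $j$th feedback law is a coupling of $Y_{2j-1}$ and $Y_{2j}$, and the decoded blocks agree whenever that constraint holds. Its violation probability therefore bounds $\mathrm{TV}(A_j,B_j)$. □

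### 3.3. A Vertex with Exponentially Many States

A *comb* of length $L\ge2$ is a path $v_0,\dots,v_L$ with a labeled leaf attached to each interior vertex. Define $U_0=0$, $U_1=1$ and $U_{i+1}=3U_i-U_{i-1}$. Then $2\le U_{i+1}/U_i\le3$ for $i\ge1$, so

$$p_L:=1-U_{L-1}/U_L\in[\tfrac12,\tfrac23].$$

The energy of a placement is quadratic in the interior positions, with tridiagonal matrix $(-1,3,-1)$. The inverse matrix has entries $U_iU_{L-j}/U_L$ for $i\le j$. Minimizing over the interior positions gives two formulas.

If the attached leaves are at $0$ and the ends are at $x$ and $x'$, the minimum is

$$p_L\big(|x|^2+|x'|^2\big)-2\langle x,x'\rangle/U_L. \tag{2}$$

If $v_0$ is at $0$, the *root* $v_L$ is at $x$, and the $i$th leaf is at $\sigma_ia_i$ with $\sigma_i=\pm1$, the minimum is

$$H(x,\sigma)=\text{const}+p_L|x|^2-2\langle x,B(\sigma)\rangle+I(\sigma). \tag{3}$$

Here the constant does not depend on $x$ or $\sigma$, and

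$$b_i=\frac{U_i}{U_L}a_i,\qquad t_j=\frac{U_LU_{L-j}}{U_j},$$

$$B(\sigma)=\sum_i\sigma_ib_i,\qquad I(\sigma)=-2\sum_{i<j}t_j\sigma_i\sigma_j\langle b_i,b_j\rangle .$$

The next proposition stores each digit of a signed sum in three leaves. Their directions turn through the plane in such a way that the three signs prefer to agree, while different digits interact exactly as in the square of the sum.

**Proposition 3.** *Let $C$ be the range of a lacunary sequence $u_1,\dots,u_m$. Let $e\in\mathbb Z^2$ satisfy $1\le|e|^2\le5$, and let $\beta\in[0,2]$ and $\gamma\in[0,1]$ be rational. In polynomial time one can construct a rational $\kappa$ and a comb, with $v_0$ labeled $\delta_0$ and rational labels $\pm a_i$ at the attached leaves, having the following properties.*

*(a) For all $x$ and $\sigma$,*
$$H(x,\sigma)+\beta|x|^2\ge\kappa+\min_{y\in C}\Big(\tfrac14|x-ye|^2+\gamma y^2\Big).$$

*(b) There is an odd map $y\mapsto\sigma(y)$ on $C$ with $H(ye,\sigma(y))+\beta|ye|^2=\kappa+\gamma y^2$.*

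*The comb has length $O(\log 2u_m)$, and $|a_i|\le(2u_m)^{O(1)}$.*

*Proof.* Put $\Lambda=10^4u_m^2$ and $T_i=\Lambda/u_i^2$. Take the least $L$ for which $t_1\ge10^7\Lambda$. We have $t_{L-1}\le3$ and $4\le t_j/t_{j+1}\le9$. Thus every interval $[T,9T)$ with $3\le T\le t_1$ contains some $t_j$.

For digit $i$, select three leaves whose values of $t$ satisfy

$$t_{i1}\in[10^7T_i,\,9\cdot10^7T_i),\qquad t_{i2}\in[10^3T_i,\,9\cdot10^3T_i),\qquad t_{i3}\in[T_i,\,9T_i).$$

By lacunarity, these leaves are distinct and occur in lexicographic order from $v_0$ to the root. All other leaves receive $a=0$. Set

$$D=p_L+\beta,\qquad \nu=\frac{5(\gamma+D|e|^2)}{D^2|e|^2},\qquad \xi_i=\frac{2t_{i2}+3t_{i3}+\nu}{t_{i1}-t_{i3}}.$$

Then $\frac12\le D\le3$, $0<\nu\le30$ and $0<\xi_i<0.002$. Let $e^\perp$ be $e$ rotated by a right angle. We specify the labels through

$$b_{i1}=\tfrac{Du_i}5\big(e^\perp-\xi_ie\big),\qquad b_{i2}=\tfrac{Du_i}5\big(e^\perp+2e\big),\qquad b_{i3}=\tfrac{Du_i}5\big(-2e^\perp+(3+\xi_i)e\big).$$

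The size bounds follow from these choices, and

$$\sum_kb_{ik}=Du_ie,\qquad \Big\langle e,\sum_kt_{ik}b_{ik}\Big\rangle=-\tfrac15\nu Du_i|e|^2. \tag{4}$$

Completing the square in (3) gives

$$H(x,\sigma)+\beta|x|^2=\text{const}+D\,|x-B/D|^2-|B|^2/D+I(\sigma). \tag{5}$$

*Coherent signs.* Call $\sigma$ *coherent* if the three signs of each digit $i$ have a common value $s_i$. Put $y=\sum_is_iu_i$. By (4), $B=Dye$, and the terms of $I$ between digits $h<i$ sum to

$$2(\gamma+D|e|^2)\,s_hs_iu_hu_i .$$

The terms within a digit do not depend on $s_i$. Hence $I=\text{const}+(\gamma+D|e|^2)y^2$, and (5) becomes

$$H(x,\sigma)+\beta|x|^2=\kappa+D|x-ye|^2+\gamma y^2$$

for an explicit rational $\kappa$. This proves (a) for coherent signs. It also proves (b), with the irrelevant signs at the leaves $a=0$ set equal to $s_1$.

*Incoherent signs.* Let $\Omega=\Lambda D^2|e|^2/25$, so that $\Omega\ge100u_m^2$. The terms of $I$ within digit $i$ are $-2\Omega\sum_{k<l}J_{kl}\sigma_{ik}\sigma_{il}$, where

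$$J_{12}=(1-2\xi_i)\frac{t_{i2}}{T_i},\qquad J_{13}=-(2+3\xi_i+\xi_i^2)\frac{t_{i3}}{T_i},\qquad J_{23}=(4+2\xi_i)\frac{t_{i3}}{T_i}.$$

Any two of these numbers have sum at least $1$. If one sign of a digit disagrees with the other two, flipping it therefore lowers these terms by at least $4\Omega$.

We have $\sum_k|b_{ik}|\le\frac75Du_i|e|$. For any signs, the terms between digits $h<i$ thus have total absolute value at most

$$2\cdot49\cdot9\cdot10^7\,\Omega\,u_h/u_i\le10^{10}\,\Omega\,u_h/u_i .$$

By lacunarity, the terms between one digit and all the others total at most $0.03\,\Omega$ in absolute value. The flip consequently lowers $I$ by at least $3\Omega$.

Let $\sigma$ be incoherent. Repeated flips produce coherent signs $\bar\sigma$, with signed sum $y$, such that $I(\sigma)\ge I(\bar\sigma)+300u_m^2$. Since $|B/D|\le4u_m$ for all signs,

$$D|x-B(\sigma)/D|^2\ge\tfrac14|x-ye|^2-32u_m^2,\qquad -\frac{|B(\sigma)|^2}{D}\ge-\frac{|B(\bar\sigma)|^2}{D}-48u_m^2 .$$

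Substituting these three inequalities in (5) proves (a), because $300>32+48$. □

### 3.4. Assembling the Graph

**Proposition 4.** *From a $c$-circuit $R$ and a rational $\eta\in(0,1]$, one can compute in polynomial time rationals $\tau$ and $\varepsilon>0$ and a planar instance of cycle rank $c$, of the form described in Theorem 1, with the following properties.*

*(a) If $\operatorname{def}(R)=0$, then $\mathcal E^*\le\tau$.*

*(b) If $\mathcal E_D[\rho]<\tau+\varepsilon$, then some random input of $R$ has defect less than $\eta$. If $c\ge1$, the law of its block $A_1$ is the image of one of the distributions $\rho_v$ under a map.*

*Proof.* Take the system of §3.2. Give every original variable $v$ the direction $e_v=(1,0)$. Give the two copies in each sum constraint the directions $(1,1)$ and $(1,-2)$. These two vectors have inner product $-1$, and all three directions have inner product $1$ with $(1,0)$.

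For each constraint $f$ we choose coefficients $c_{fv}>0$ and put

$$P_f(y)=\sum_{v\in f}c_{fv}y_v^2-\Big|\sum_{v\in f}y_ve_v\Big|^2 .$$

- For $y_1+y_2=y_3$, take $c_{fv}=|e_v|^2+1$. Then $P_f=(y_1+y_2-y_3)^2$.
- For $y_2=\lambda y_1$ with $\lambda\in\{1,K^\ell\}$, take $c_{f1}=|e_1|^2+\lambda$ and $c_{f2}=|e_2|^2+1/\lambda$. Then $P_f=(\lambda y_1-y_2)^2/\lambda$.

The variables take integer values, so $P_f=0$ if $f$ holds and $P_f\ge K^{-\ell}$ otherwise.

Let $Q$ be an integer upper bound on all $|y_ve_v|$; the choice $3\sum_i(u_i+|w_i|)$ will do. Take the least $L\ge2$ such that

$$\theta:=\frac1{3p_LU_L^2}\le\frac{\eta K^{-\ell}}{24000\,Q^2}.$$

Create an unlabeled vertex for each variable and each constraint. Replace each edge of the incidence graph by a comb of length $L$ whose attached leaves are labeled $\delta_0$. The combs meeting at a constraint $f$ form a tree. By (2), its least energy with the variable vertices at $x_v$ is

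$$p_L\sum_{v\in f}|x_v|^2-\theta_f\Big|\sum_{v\in f}x_v\Big|^2,\qquad \theta_f=\frac{3\theta}{|f|}\in\{\theta,\tfrac32\theta\}. \tag{6}$$

At each variable $v$, root the comb of Proposition 3 for the range of $v$, with

$$e=e_v,\qquad \beta_v=\sum_{f\ni v}p_L\le2,\qquad \gamma_v=\sum_{f\ni v}\theta_fc_{fv}\le1 .$$

The resulting graph has maximum degree three and cycle rank $c$. Put $\tau=\sum_v\kappa_v$ and $\varepsilon=\theta K^{-\ell}\eta/2$.

For (a), take the symmetric local solution of Proposition 2, and write $Y_v$ for the random value of the variable $v$. Place $v$ at $Y_ve_v$. Use the signs $\sigma(Y_v)$ in its comb, and put all remaining unlabeled vertices at their minimizing positions. Symmetry and oddness give every leaf its prescribed law. Each edge receives a coupling of the laws of its ends. By Proposition 3(b) and (6), these couplings have total cost

$$\tau+\sum_f\theta_f\,\mathbb E P_f(Y)=\tau .$$

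For (b), let $X_v$ have law $\rho_v$. Let $Y_v$ be the smallest minimizer in Proposition 3(a) at $x=X_v$, and put $Z_v=X_v-Y_ve_v$. Glue optimal plans separately on each rooted comb and on the tree of each constraint. The latter gluings give a local solution for the variables $Y_v$; call its error $\delta$. Proposition 3(a) and (6) give

$$\mathcal E_D[\rho]\ge\tau+\frac14\sum_v\mathbb E|Z_v|^2+\sum_f\theta_f\,\mathbb E\bigg[\sum_{v\in f}c_{fv}Y_v^2-\Big|\sum_{v\in f}X_v\Big|^2\bigg].$$

The bracket is at least $P_f(Y)-\sum_{v\in f}(6Q|Z_v|+3|Z_v|^2)$. Since $\sum_{f\ni v}\theta_f\le3\theta$ and $\theta\le1/72$, the terms containing $Z_v$ contribute at least

$$\mathbb E\Big[\tfrac18|Z_v|^2-18\theta Q|Z_v|\Big]\ge-648\,\theta^2Q^2 .$$

There are at most $18$ variables, so

$$\mathcal E_D[\rho]\ge\tau+\theta K^{-\ell}\delta-12000\,\theta^2Q^2\ge\tau+\theta K^{-\ell}\big(\delta-\eta/2\big).$$

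Thus $\mathcal E_D[\rho]<\tau+\varepsilon$ forces $\delta<\eta$, and Proposition 2 finishes the proof. □

## 4. Generalization to Low Precision

The planar construction stores many bits in the digits of one coordinate. If the dimension may grow, each bit can have its own coordinate, and large numbers are no longer needed.

**Theorem 2.** *Let the dimension be part of the input, and suppose that the coordinates of the atoms and $1/\varepsilon$ are integers written in unary. Then $\mathrm{WP}_c$ is PSPACE-complete for $2\le c\le\infty$. Hardness holds with all labels of the form $\pm a$.*

*Proof.* Membership is Proposition 6. For hardness, take the $2$-circuit with inverse-polynomial $\eta$ from Proposition 1, together with its equations $E_k(s)=0$ from §3.2. For sign vectors $s$, write

$$\sum_kE_k(s)^2=\text{const}+2\sum_{i<j}q_{ij}s_is_j .$$

The $q_{ij}$ are polynomially bounded integers. Let $e_1,\dots,e_n$ be coordinate vectors, and add one further coordinate for each pair $i<j$. Define vectors $g_i$ supported on these further coordinates: in the coordinate of $i<j$, the entry of $g_i$ is $1$, that of $g_j$ is $-q_{ij}$, and all others are zero. Then $\langle g_i,g_j\rangle=-q_{ij}$.

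A *hub* with vectors $h_1,\dots,h_k$ is an unlabeled vertex adjacent to $k$ leaves labeled $\pm kh_i$. At position $x$ and with leaf signs $\sigma$, its energy is

$$\text{const}+k|Z|^2-k\Big|\sum_i\sigma_ih_i\Big|^2,\qquad Z=x-\sum_i\sigma_ih_i .$$

Create a central hub with vectors $We_i+g_i$, where the integer $W$ is chosen below. Its energy is $\text{const}+n|Z|^2+n\sum_kE_k(\sigma)^2$.

For $j=1,2$, let $(i,i')$ run over corresponding positions of $I_{2j-1}$ and $I_{2j}$. Create three hubs, with the families of vectors $We_i$, $W(e_i+e_{i'})$ and $We_{i'}$ respectively. Each family is orthogonal, so each of these hubs has energy $\text{const}+\ell|Z|^2$. Join the central hub, these three hubs in order, and the central hub again, by paths of $W^2$ edges. The cycle rank is two.

A path between positions $x$ and $x'$ has least energy $|x-x'|^2/W^2$. Let $\mathrm{dis}$ be the number of disagreements between the $\ell$ corresponding signs at its two ends. If the vectors $g_i$, $Z$ and $Z'$ are omitted, this energy equals $\text{const}+4\,\mathrm{dis}$. In general it is at least

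$$\text{const}+4\,\mathrm{dis}-\operatorname{poly}(n)\,(1+|Z|+|Z'|)/W .$$

When $Z=Z'=0$, it is at most $\text{const}+4\,\mathrm{dis}+\operatorname{poly}(n)/W$.

Given $\rho$, glue optimal plans at each hub and then separately along each path. The terms linear in $|Z|$ are absorbed by the terms $|Z|^2$ at a cost of $\operatorname{poly}(n)/W$. Decode the central signs as an input of $R$. Its rejection probability is at most $\mathbb E\sum_kE_k^2$. By the triangle inequality, $\mathrm{TV}(A_j,B_j)$ is at most the sum of $\mathbb E\,\mathrm{dis}$ over the four paths of cycle $j$. If $\tau_0$ is the sum of all the constants, we obtain

$$\mathcal E^*\ge\tau_0+\operatorname{def}(R)-\operatorname{poly}(n)/W .$$

If $\operatorname{def}(R)=0$, use the symmetric signs from the proof of Proposition 2 at the center. Give the other hubs of cycle $j$ the common law of its two sign strings, couple corresponding strings identically along each path, and set every $Z$ to zero. This gives $\mathcal E^*\le\tau_0+\operatorname{poly}(n)/W$.

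A polynomially large $W$ makes both error terms at most $\eta/3$. Take $\tau=\tau_0+\eta/3$ and $\varepsilon=\eta/3$. □

## 5. Algorithm Details

All the upper bounds start from the same discretization. First split each labeled vertex into one copy per incident edge. This preserves the energy, and afterwards no cycle passes through a labeled vertex.

Next choose a cube of diameter $D$ containing all atoms. Projection onto the cube does not increase the energy. Rounding the unlabeled distributions to a grid of mesh $h$ in the cube changes the energy by at most $4|E|Dh\sqrt d$. Hence there is a grid $\Gamma$, whose points have descriptions of polynomial length, for which the restricted optimum satisfies

$$\mathcal E^*\le\mathcal E_\Gamma\le\mathcal E^*+\varepsilon/2 .$$

It suffices to decide whether $\mathcal E_\Gamma\le\tau+\varepsilon/2$.

**Proposition 5.** *With the dimension part of the input, $\mathrm{WP}_0$ is in NP, $\mathrm{WP}_1$ is in PSPACE, and $\mathrm{WP}_\infty$ is in EXPTIME.*

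*Proof.* The linear program of Solomon et al. (2014, §4) computes $\mathcal E_\Gamma$ and has exponential size. This proves the last assertion.

Let $k$ be the total number of atoms in the labels. Consider placements that put unlabeled vertices on $\Gamma$ and labeled vertices on their atoms. For a forest, §2.2 shows that $\mathcal E_\Gamma$ is the least expected energy of a random placement that gives each atom its prescribed mass. By Carathéodory's theorem, $k+2$ placements suffice. We guess them and find their weights by a linear program of polynomial size.

For cycle rank one, remove an edge $(v,w)$ of the cycle, leaving a forest $F$. Form the complete directed graph, with loops, on the placements. Give the arc $x\to x'$ the cost

$$\text{energy}_F(x)+|x_v-x'_w|^2 .$$

We claim that $\mathcal E_\Gamma$ is the least cost of a probability distribution on arcs whose head and tail have the same law, this law matching the labels. Such a distribution supplies a coupling for every edge. Conversely, given $\rho$, glue optimal plans on $F$, and then glue two copies of the result along an optimal plan for $(v,w)$.

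A distribution on arcs with equal head and tail laws is a circulation, and hence a mixture of uniform distributions on simple directed cycles. By Carathéodory's theorem, $k+2$ cycles suffice, and each has at most exponential length.

A nondeterministic machine guesses $k+2$ closed walks of at most this length, one arc at a time. It stores only the initial and current placements of the present walk, together with each walk's length, total cost and number of uses of each atom. It then finds the mixing weights by a small linear program. This takes polynomial space, and nondeterministic polynomial space equals PSPACE (Savitch, 1970). □

For Theorem 2 we run exponential weights on implicitly stored vectors. This is a standard route to PSPACE upper bounds; see Gutoski & Wu (2013).

**Proposition 6.** *Under the encoding of Theorem 2, $\mathrm{WP}_\infty$ is in PSPACE.*

*Proof.* Multiply the transport costs by a polynomially large factor and round them. It then suffices to find, within $1$, the value of the grid program with integer costs in $[0,C]$, where $C$ is polynomially bounded.

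Let $\mathcal X$ be the set of assignments of an allowed position to each end of each edge. Given a law $\mu$ on $\mathcal X$, define the *target* of an end at $v$ as follows. If $v$ is labeled, it is the label. Otherwise it is the law of one designated end at $v$. Put

$$\Psi(\mu)=\mathbb E_\mu[\text{total cost}]+C\sum_{\text{ends}}\|\text{law of the end}-\text{its target}\|_1 .$$

An end can be given its target law by altering it with probability at most the displayed norm. Thus $\min\Psi$ is at least the value of the program. Taking the product of optimal plans gives equality.

The function $\Psi$ is convex. The signs of the differences inside the norms give it integer subgradients, with entries bounded in absolute value by a polynomially large integer $G$. Let $g_t$ be this subgradient at

$$\mu_t(x)\propto(1+G^{-2})^{-\sum_{s<t}g_s(x)} .$$

With $\lambda=\ln(1+G^{-2})$, convexity and the regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) give

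$$\min_{t\le T}\Psi(\mu_t)-\min\Psi\le\frac{\ln|\mathcal X|}{\lambda T}+\frac{\lambda G^2}2 .$$

This is at most $1$ for a polynomially large $T$.

The unnormalized weights have numerators and a common denominator of polynomial length. Each entry $g_t(x)$, and each value $\Psi(\mu_t)$, can therefore be computed exactly by summing over $\mathcal X$ and recursively evaluating $g_s$ for $s<t$. The recursion has depth at most $T$, and each level uses polynomial space. □

## 6. Unconditional Consequences

**Corollary 1.** *There is $\alpha>0$ such that no deterministic algorithm solves planar $\mathrm{WP}_2$ in time $O(2^{s^\alpha})$ on inputs of length $s$. In particular, none approximates $\mathcal E^*$ within $\varepsilon$ in time polynomial in the length of the instance and $\log(1/\varepsilon)$.*

*Proof.* By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^n)$. For some $k$ and all large $n$, the reduction of Theorem 1 maps its words of length $n$ to inputs of length at most $n^k$. Take $\alpha=1/(2k)$. □

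A single cycle already destroys the sparsity that barycenters enjoy.

**Corollary 2.** *There is a constant $C$ with the following property. For every $n\ge1$ there is a planar instance of cycle rank one, with at most $Cn$ vertices and with labels $\pm a$ in the unit disk, such that every $\rho$ with $\mathcal E_D[\rho]\le\mathcal E^*+2^{-Cn}$ has at least $2^n$ support points at some vertex.*

*Proof.* Apply Proposition 4, with $\eta=4^{-n}$, to a circuit of size $O(n)$ that checks $B_1\equiv A_1+1\pmod{2^n}$. Taking $A_1$ uniform gives defect zero, so $\mathcal E^*\le\tau$.

If a random input has defect less than $\eta$, the probabilities of consecutive values of $A_1$ differ by less than $\eta$. Some value has probability at least $2^{-n}$, so all $2^n$ values have positive probability. By Proposition 4(b), every $\rho$ with energy below $\tau+\varepsilon$ has at least $2^n$ support points at some vertex.

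The numbers $|w_i|$, $u_i$, $Q$ and $1/\varepsilon$ in the construction are at most $2^{O(n)}$. There are boundedly many combs, each of length $O(n)$ and with atoms of norm at most $2^{O(n)}$. Rescaling into the unit disk completes the proof. □

## 7. Conclusion

The efficient algorithms for Wasserstein propagation on the line and on stars do not extend to general graphs with planar labels. At high precision, trees already express satisfiability, one cycle expresses polynomial space, and two cycles express exponential time.

These results also limit how far the linear program of Solomon et al. (2014) can be reduced. Any method that lists the atoms of an $\varepsilon$-optimal solution may need $\varepsilon^{-\Omega(1)}$ of them, even on a graph with $O(\log(1/\varepsilon))$ vertices. Deterministic methods that avoid listing atoms still cannot run in time polynomial in the input length and $\log(1/\varepsilon)$. Polynomial savings for a fixed set of bins remain possible, and we have not determined the best exponent of $1/\varepsilon$.
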